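# A short proof of strong convergence of a relaxed extragradient method for variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Kang proposed a relaxed extragradient method for finding a fixed point of a strict pseudocontraction that also solves a general system of variational inequalities with two inverse strongly monotone mappings in a real Hilbert space. We give a short, self-contained proof of their strong convergence theorem. It consists of a one-step estimate and one weak compactness argument, and it needs no asymptotic regularity, no lemma on sequences and no division into cases. With their other hypotheses in force, the proof allows any contraction constant below 1, removes two restrictions on the weights, and extends to unbounded domains.

*Keywords:* Variational inequality; Fixed point; Averaged mapping; Strict pseudocontraction; Viscosity approximation

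## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Given $A,B:C\to H$ and $\lambda,\mu>0$, the *general system of variational inequalities* asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle \lambda Ay^*+x^*-y^*,\,x-x^*\rangle\ge0, & \forall x\in C,\\ \langle \mu Bx^*+y^*-x^*,\,x-y^*\rangle\ge0, & \forall x\in C.\end{cases}\tag{1.1}$$

The classical variational inequality is the case $A=B$, $x^*=y^*$. Ceng, Wang and Yao [1] treated (1.1) as a fixed point problem for

$$G=P_C(I-\lambda A)P_C(I-\mu B),$$

and Saejung and Wongchan [2] gave a short proof of their convergence theorem.

To reach a common fixed point of $G$ and a $k$-strict pseudocontraction $S:C\to C$, Yao, Liou and Kang [3] took a $\rho$-contraction $Q:C\to C$, a point $x_0\in C$, and the iteration

$$\begin{cases}z_n=P_C(x_n-\mu Bx_n),\\ y_n=\alpha_nQx_n+(1-\alpha_n)P_C(z_n-\lambda Az_n),\\ x_{n+1}=\beta_nx_n+\gamma_nP_C(z_n-\lambda Az_n)+\delta_nSy_n,\end{cases}\tag{1.2}$$

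where $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ and $\beta_n+\gamma_n+\delta_n=1$. Their main result [3, Theorem 3.2] is Theorem 3.2 below with the additional hypotheses

$$\rho<\frac12,\qquad \gamma_n<(1-2\rho)\delta_n,\qquad \frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0.\tag{1.3}$$

(They also list $\limsup\beta_n<1$, which follows from $\liminf\delta_n>0$.) Their proof obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [4], shows in turn that the residuals associated with $A$, $B$, the two projections and $S$ vanish, and ends with Xu's lemma [5]. Later papers enlarged the scheme [6,7]. In particular, Ceng, Guu and Yao [6] allow unbounded $C$.

Another established approach to iterations of this kind goes back to Maingé [8] and requires the residuals to vanish only along suitable subsequences. It is usually applied through a lemma of Saejung and Yotkaew [9] or of He and Yang [10]. These lemmas rest on a case distinction according to whether the distances to the limit are eventually monotone. See [11, Lemma 3.1] for a recent variant, and Aoyama [12] for the reduction of a related two-mapping scheme to a general convergence theorem.

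In this paper we prove the theorem of [3] without (1.3) and without any of these lemmas. The main point is Lemma 3.1, which collects the whole effect of $Q$ in a single term with coefficient $\alpha_n\delta_n$. We then write down the linear recursion that would give convergence, and observe that it cannot fail infinitely often.

The idea of using residuals only along a subsequence comes from [8–10]. Our use of it is a form of a device known in the literature on split feasibility problems, in which the residual divided by the step size is moved into the error term of Xu's recursion; we do not know its first source. The facts in Section 2 are also standard. Our contribution is the estimate for (1.2) and the resulting short proof.

## 2. Preliminaries

A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. A *$\rho$-contraction* is a $\rho$-Lipschitz mapping with $0\le\rho<1$.

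For a real number $\kappa<1$, call a mapping $T$ *$\kappa$-strict* if, with $F=I-T$,

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|Fx-Fy\|^2\tag{2.1}$$

for all $x,y$ in its domain. For $\kappa\ge0$ these are the *$\kappa$-strict pseudocontractions*, and for $\kappa<0$ they are the averaged mappings. Expanding the left side shows that (2.1) is equivalent to

$$(1-\kappa)\|Fx-Fy\|^2\le2\langle Fx-Fy,x-y\rangle.\tag{2.2}$$

The projection onto a nonempty closed convex set $K$ is firmly nonexpansive, that is, $(-1)$-strict, and satisfies

$$\langle x-P_Kx,\,q-P_Kx\rangle\le0,\qquad x\in H,\ q\in K.\tag{2.3}$$

We also use the elementary relations

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\tag{2.4}$$

$$\|x\|^2-\|y\|^2\le2\langle x-y,x\rangle.\tag{2.5}$$

The next two lemmas are well known; see [13, Chapter 4] and [14], respectively. We include their proofs.

**Lemma 2.1.** *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$. Then $G$ is $(-c)$-strict for some $c>0$.*

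**Proof.** Put $4c=\min\{1,\,2\alpha/\lambda-1,\,2\beta/\mu-1\}$. By (2.2), each of the four factors of $G$ is $(-4c)$-strict. Let $d_0=x-y$, and let $d_i$ be the difference of the images of $x$ and $y$ after $i$ factors have been applied. Then $d_4=Gx-Gy$. Adding the four inequalities (2.1) and using the Cauchy–Schwarz inequality gives

$$\|d_0\|^2-\|d_4\|^2\ge4c\sum_{i=1}^4\|d_{i-1}-d_i\|^2\ge c\|d_0-d_4\|^2.\qquad\square$$

**Lemma 2.2.** *Let $T:C\to C$ be $\kappa$-strict. Then $\operatorname{Fix}(T)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup q$ and $u_n-Tu_n\to0$, then $q\in\operatorname{Fix}(T)$.*

**Proof.** A point $q\in C$ is fixed if and only if $(1-\kappa)\|Fx\|^2\le2\langle Fx,x-q\rangle$ for every $x\in C$: use (2.2) in one direction and $x=q$ in the other. Each of these conditions on $q$ is closed and convex. For the second assertion, $q\in C$ because $C$ is weakly closed, and

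$$(1-\kappa)\|Fu_n-Fq\|^2\le2\langle Fu_n-Fq,u_n-q\rangle\to0.$$

Hence $Fq=\lim Fu_n=0$. $\square$

## 3. Main results

In this section $A,B,\lambda,\mu,c$ are as in Lemma 2.1, $S:C\to C$ is a $k$-strict pseudocontraction, and $\Omega=\operatorname{Fix}(S)\cap\operatorname{Fix}(G)$. Put $v_n=Gx_n$, $s_n=Sy_n$ and $\tau_n=\gamma_n+\delta_n$. When $\tau_n>0$, the iteration (1.2) reads

$$y_n=v_n+\alpha_n(Qx_n-v_n),\qquad w_n=\frac{\gamma_nv_n+\delta_ns_n}{\tau_n},\qquad x_{n+1}=\beta_nx_n+\tau_nw_n.$$

**Lemma 3.1.** *Let $x^*\in\Omega$, and suppose that $\tau_n>0$ and $k\tau_n\le\gamma_n$. Then*

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-r_n+2\alpha_n\delta_nb_n,\tag{3.1}$$

*where*

$$r_n=c\tau_n\|x_n-v_n\|^2+\beta_n\tau_n\|x_n-w_n\|^2,\qquad b_n=\langle Qx_n-v_n,\ y_n-x^*+k(y_n-s_n)\rangle.$$

**Proof.** Write $x,v,y,s,w$ for $x_n-x^*,\ v_n-x^*,\ y_n-x^*,\ s_n-x^*,\ w_n-x^*$. Applying (2.4) twice, we get

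$$\|x_{n+1}-x^*\|^2+\beta_n\tau_n\|x-w\|^2=\beta_n\|x\|^2+\gamma_n\|v\|^2+\delta_n\Big(\|s\|^2-\frac{\gamma_n}{\tau_n}\|v-s\|^2\Big).\tag{3.2}$$

By (2.1) for $S$, the bound $\gamma_n/\tau_n\ge k$, and (2.5),

$$\begin{aligned}\|s\|^2-\frac{\gamma_n}{\tau_n}\|v-s\|^2&\le\|y\|^2+k\big(\|y-s\|^2-\|v-s\|^2\big)\\ &\le\|v\|^2+2\langle y-v,\ y+k(y-s)\rangle=\|v\|^2+2\alpha_nb_n.\end{aligned}$$

So the right side of (3.2) is at most $\beta_n\|x\|^2+\tau_n\|v\|^2+2\alpha_n\delta_nb_n$. Lemma 2.1 gives $\|v\|^2\le\|x\|^2-c\|x-v\|^2$, and (3.1) follows. $\square$

**Theorem 3.2.** *Let $C$ be a nonempty bounded closed convex subset of $H$. Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, with $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$. Let $S:C\to C$ be a $k$-strict pseudocontraction with $\Omega\ne\emptyset$, and let $Q:C\to C$ be a $\rho$-contraction, where $k,\rho\in[0,1)$. Suppose that $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy*

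(i) $\beta_n+\gamma_n+\delta_n=1$ *and* $(\gamma_n+\delta_n)k\le\gamma_n$ *for all $n$;*

(ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(iii) $\liminf\beta_n>0$ *and* $\liminf\delta_n>0$.

*Then, for every $x_0\in C$, the sequence $\{x_n\}$ given by (1.2) converges strongly to the unique point $x^*$ with $x^*=P_\Omega Qx^*$. Moreover, $(x^*,y^*)$ solves (1.1) for $y^*=P_C(x^*-\mu Bx^*)$.*

**Proof.** By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex, so the contraction $P_\Omega Q$ has a unique fixed point $x^*$. Since $Gx^*=x^*$, we have $x^*=P_C(y^*-\lambda Ay^*)$, and both inequalities in (1.1) are instances of (2.3).

After discarding finitely many terms, we may assume that $\beta_n$ and $\delta_n$ are bounded away from $0$. Put

$$a_n=\|x_n-x^*\|^2,\qquad\theta_n=(1-\rho)\alpha_n\delta_n.$$

Then $\theta_n\in[0,1]$ and $\sum_n\theta_n=\infty$. Fix $\varepsilon>0$.

*Step 1. For all sufficiently large $n$,*

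$$a_{n+1}-\varepsilon\le(1-\theta_n)(a_n-\varepsilon).\tag{3.3}$$

Suppose that (3.3) fails for all $n$ in an infinite set $J$. Then (3.1) gives

$$0\le r_n<\alpha_n\delta_n\big[\,2b_n+(1-\rho)(a_n-\varepsilon)\,\big],\qquad n\in J.\tag{3.4}$$

All limits in this step are taken along $J$. The bracket in (3.4) is bounded because $C$ is, so $r_n\to0$. Thus $x_n-v_n\to0$ and $x_n-w_n\to0$. Also

$$y_n-v_n=\alpha_n(Qx_n-v_n)\to0,\qquad s_n-v_n=\frac{\tau_n}{\delta_n}(w_n-v_n)\to0.\tag{3.5}$$

Hence the mutual distances of $x_n$, $Gx_n$, $y_n$ and $Sy_n$ tend to $0$. Shrinking $J$, we may assume that $x_n\rightharpoonup q$, and then $y_n\rightharpoonup q$. Lemma 2.2, applied to $G$ and to $S$, shows that $q\in\Omega$. Furthermore,

$$\begin{aligned}b_n&=\langle Qx_n-x_n,x_n-x^*\rangle+o(1)\\&\le-(1-\rho)a_n+\langle Qx^*-x^*,x_n-x^*\rangle+o(1),\end{aligned}\tag{3.6}$$

because $\langle Qx_n-Qx^*,x_n-x^*\rangle\le\rho a_n$. The last inner product in (3.6) tends to $\langle Qx^*-x^*,q-x^*\rangle$, which is nonpositive by (2.3). So the bracket in (3.4) is at most $-(1-\rho)(a_n+\varepsilon)+o(1)$. This is eventually negative, contradicting (3.4).

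*Step 2. $x_n\to x^*$.*

If (3.3) holds for all $n\ge N$, then

$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{j=N}^n(1-\theta_j)\longrightarrow0.$$

Thus $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$. $\square$

This proves [3, Theorem 3.2] in full. A small addition to Step 1 covers unbounded domains.

**Corollary 3.3.** *Theorem 3.2 remains true, under its other hypotheses, when $C$ is unbounded.*

**Proof.** Boundedness of $C$ was used only to bound $x_n,Qx_n,v_n,y_n,s_n$ for $n\in J$. Put $m_n=\sqrt{a_n+\varepsilon}\ge\sqrt\varepsilon$. By (2.2), $G$ and $S$ are Lipschitz, and so is $Q$. Hence these five points lie within $O(m_n)$ of $x^*$, and it suffices to bound $m_n$ on $J$.

Along $J$, (3.4) gives $r_n=o(m_n^2)$. By the identities in (3.5), the mutual distances of $x_n,v_n,y_n,s_n$ are then $o(m_n)$. So (3.6) holds with $o(m_n^2)$ in place of $o(1)$. Since the bracket in (3.4) is positive,

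$$(1-\rho)m_n^2<2\|Qx^*-x^*\|\,m_n+o(m_n^2).$$

Therefore $m_n$ is bounded on $J$. $\square$

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, with $C$ not necessarily bounded, let $Q$ be constant with value $u\in C$. Then $x_n\to P_\Omega u$ strongly.*

**Proof.** Apply Corollary 3.3 with $\rho=0$. $\square$

**Remark 3.5.** The last step of the proof in [3] uses $\liminf\,[(1-2\rho)\delta_n-\gamma_n]>0$, which does not follow from the hypotheses stated there. For example, take

$$\rho=k=0,\qquad\beta_n=\frac12,\qquad\gamma_n=\frac14-\frac1{n+4},\qquad\delta_n=\frac14+\frac1{n+4}.$$

The quantity $(1-2\rho)\delta_n-\gamma_n$ arises in [3] because the effect of $Q$ is split into two terms of opposite sign, with weights $\alpha_n\tau_n$ and $\alpha_n\gamma_n$, which are partly estimated separately. Lemma 3.1 keeps only their net weight $\alpha_n\delta_n$, so the proof above covers such parameters as well.
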